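# Risk-Averse Optimal Execution in a General One-Sided Limit-Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor must buy a given number of shares by a deadline, without selling, from a resilient limit-order book of arbitrary fixed shape. Predoiu, Shaikhet, and Shreve proved that a risk-neutral investor facing a martingale price needs at most three lump purchases. We prove the same bound when the quantity still to be bought incurs a nonnegative convex running penalty that vanishes at zero. This covers exponential utility when the unaffected price is a Lévy process with nonnegative drift and finite positive exponential moments. If the penalty is strictly increasing, then every optimal strategy obeys the bound, the price impact is nonincreasing between lumps, and all optimal strategies are obtained from an explicit finite-dimensional min–max problem. For such penalties, only the initial lump remains when the deadline is removed. For a Brownian price without drift, deterministic mean–variance efficient strategies make at most four lump purchases. The bounds three and four are attained, and no bound holds if the price may drift downward.

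**Key words.** optimal execution, limit-order book, price impact, risk aversion, rearrangement

**AMS subject classifications.** 91G80, 49N25, 93E20

## 1. Introduction.

We study an investor who has to acquire a large position by a deadline and who cares about the risk of the purchase as well as its mean cost. The market is that of Predoiu, Shaikhet, and Shreve [13]. Sell orders are stacked above an unaffected ask price according to a fixed measure, which may have atoms and gaps. Purchases remove the cheapest orders, and the book refills at a rate that is an increasing function of the missing volume. The book is full at time zero, and the investor does not sell. The main result of [13], Theorem 4.5, gives a risk-neutral investor an optimal strategy with at most three lump purchases, between which the missing volume is held constant.

We show that three lumps still suffice when the outstanding quantity is charged a nonnegative convex running penalty that vanishes at zero (Theorem 4.2). Exponential utility leads to such a penalty if the unaffected price is a Lévy process with nonnegative drift and finite positive exponential moments. No condition beyond those of [13] is placed on the book or its resilience. When the penalty is strictly increasing, every optimal strategy has the following form. It opens with a lump, after which the missing volume falls or stays level. It may then use a second lump to move to a strictly higher range of missing volumes, where the same behavior resumes. Any remainder is bought at the deadline. For these penalties we construct all optimal strategies (Theorem 4.5), give a condition that excludes the second lump (Theorem 4.1), and solve the penalized problem without a deadline (Theorem 4.6). We also prove that four is the sharp bound on the efficient frontier of deterministic strategies (Theorem 4.7 and Example 4.9).

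The trade-off between the mean and the variance of execution cost was formulated by Almgren and Chriss [3]. Obizhaeva and Wang [12] introduced the resilient book of constant density and considered risk aversion in it. Bank and Voß [5] solve a finite-horizon investment problem with exponential utility in such a book. Alfonsi, Fruth, and Schied [2] allow nonconstant densities for a risk-neutral investor. Chevalier, Hafsi, Ly Vath, and Pulido [8], also under risk neutrality, add random liquidity to the model of [13] and characterize the value function as a viscosity solution. Abi Jaber et al. [1] combine nonlinear impact with an inventory penalty and general decay kernels. They work with absolutely continuous strategies and an additional cost on the trading rate.

The work closest to ours is that of Løkka [9] and Løkka and Xu [10], who treat exponential utility on an infinite horizon. In [9] the price is Brownian, resilience is exponential, and the book has a density. In [10] the price is a Lévy process and resilience is nonlinear. There the density of the book must be nonincreasing away from the best quote, and the reciprocal of the resilience function must be convex (in our sign convention). We impose a deadline and make none of these assumptions on the book or its resilience. The deadline matters, because it is what makes an intermediate lump necessary.

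The proof in [13] applies Jensen's inequality to a cost that depends only on how long the missing volume spends at each level. With a penalty, the order in which the levels are visited also matters. Becherer, Bilarev, and Frentrup [6] point out a similar obstruction for multiplicative impact with drift. We instead measure time by the volume that the book has replenished. Wherever the missing volume rises, we construct two competing strategies whose average cost is strictly lower. They miss the deadline by opposite amounts, and if there are two rises, the errors can be made to cancel.

Several ingredients are borrowed. The reduction to deterministic strategies follows Schied, Schöneborn, and Tehranchi [15] and [10]. The description of continuous trading by a curve in the state space, and the construction of a strategy from such a curve, come from [9, 10]. Our exchange inequality is of the kind used by Lorentz [11], and the monotonicity of minimizers is an instance of the argument of Topkis [16].

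Section 2 describes the model. Section 3 removes the randomness and changes the clock. Section 4 contains the solution, first under a convexity condition and then in general, and ends with examples. Three technical proofs are placed in the appendices.

## 2. The model.

Fix a horizon $T\in(0,\infty)$, a target $\overline X>0$, and a filtration satisfying the usual conditions. The unaffected ask price is an adapted process $A$ with constant initial value $A_0$.

The full book is an infinite measure $\mu$ on an interval $[0,M)$, $M\le\infty$, that is finite on compact sets. We assume that $F(x)\triangleq\mu([0,x))$ is positive for $x>0$. Set $\psi(0)=0$ and
$$\psi(e)\triangleq\sup\{x\ge0:F(x)<e\}\quad(e>0),\qquad \Phi(e)\triangleq\int_0^e\psi(\xi)\,d\xi .$$
When $e$ shares are missing from the book, the ask price exceeds $A$ by $\psi(e)$. The function $\psi$ is finite, nondecreasing, and left continuous, and hence lower semicontinuous.

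*Example* 2.1 (power-law book). For $\alpha>0$, the choice $F(x)=x^{1/\alpha}$ gives $\psi(e)=e^\alpha$.

*Example* 2.2 (discrete book). If one share is offered at each nonnegative integer price, then $\psi=j$ on $(j,j+1]$.

The *resilience function* $h:[0,\infty)\to[0,\infty)$ is strictly increasing and locally Lipschitz, with $h(0)=0$. We write $k$ for its Lipschitz constant on $[0,\overline X]$. A *strategy* is a nondecreasing, right-continuous, adapted process $X$ with $X_{0-}=0$ and $X_T=\overline X$. Its jumps are the *lumps*, and $Q\triangleq\overline X-X$ is the outstanding quantity. The missing volume $E$ and the replenished volume $Z$ are defined by $E_{0-}=0$ and
$$E_t=X_t-Z_t,\qquad Z_t=\int_0^th(E_s)\,ds. \tag{2.1}$$
With $X^c$ denoting the continuous part of $X$, the *impact cost* is
$$I(X)\triangleq\int_0^T\psi(E_t)\,dX^c_t+\sum_{0\le t\le T}\big[\Phi(E_t)-\Phi(E_{t-})\big]. \tag{2.2}$$

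We use two facts from [13]. By Lemma A.1 there, (2.1) has a unique bounded solution $E$. It is right continuous, takes values in $[0,\overline X]$, and has the same jumps as $X$. By Theorem 3.2 there,
$$I(X)=\Phi(E_T)+\int_0^T\psi(E_t)h(E_t)\,dt. \tag{2.3}$$
The additional assumption $h(\infty)>\overline X/T$ of [13] can always be arranged by changing $h$ on $(\overline X,\infty)$.

**Definition 2.3.** *A* penalty *is a convex function $R:[0,\infty)\to[0,\infty)$ with $R(0)=0$. The* total cost *of a strategy is $C(X)\triangleq\int_{[0,T]}A_t\,dX_t+I(X)$.*

A penalty is nondecreasing and locally Lipschitz. We denote its right derivative by $R'$. The investor uses one of the following two criteria.

**(P)** The price $A$ is a continuous nonnegative martingale with $\mathbb E\max_{t\le T}A_t<\infty$, and $R$ is a penalty. The investor minimizes $\mathbb E\big[C(X)+\int_0^TR(Q_t)\,dt\big]$. The problem of [13] is the case $R\equiv0$.

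**(U)** The process $A-A_0$ is a Lévy process relative to the filtration. It satisfies $\mathbb E[A_1-A_0]\ge0$ and $\kappa(\theta)\triangleq\log\mathbb E\exp(\theta(A_1-A_0))<\infty$ for all $\theta\ge0$. For a risk aversion $\gamma>0$, the investor minimizes $\gamma^{-1}\log\mathbb E\exp(\gamma C(X))$. In this case we set
$$R(q)\triangleq\kappa(\gamma q)/\gamma. \tag{2.4}$$
By convexity of $\kappa$ and Jensen's inequality, this is a penalty, and it is strictly increasing unless $A$ is constant. For a Brownian price with drift $m\ge0$ and volatility $\nu$, we have $R(q)=mq+\frac12\gamma\nu^2q^2$.

## 3. Problem simplifications.

Define
$$S(X)\triangleq\int_0^TR(Q_t)\,dt,\qquad J(X)\triangleq I(X)+S(X), \tag{3.1}$$
and let $V$ be the infimum of $J$ over nonrandom strategies.

**Theorem 3.1.** *Under either* (P) *or* (U)*, the criterion is at least $A_0\overline X+V$ for every strategy $X$. Equality holds if and only if $J(X)=V$ almost surely.*

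*Proof.* Integration by parts gives $C(X)=A_0\overline X+\int_0^TQ_{t-}\,dA_t+I(X)$. Under (P), the stochastic integral has mean zero by [13, Lemma B.1], so the criterion equals $A_0\overline X+\mathbb EJ(X)$. Under (U),
$$\exp(\gamma C(X))=\mathcal M\exp\big(\gamma A_0\overline X+\gamma J(X)\big),\qquad \mathcal M\triangleq\exp\Big(\gamma\int_0^TQ_{t-}\,dA_t-\int_0^T\kappa(\gamma Q_{t-})\,dt\Big).$$
Here $\mathcal M>0$, and Appendix A shows that $\mathbb E\mathcal M=1$. Since $J(X)\ge V$ on every path, both assertions follow. ∎

From now on strategies are nonrandom, and *optimal* means minimizing $J$. We shall compare strategies with different horizons, and each is charged over its own horizon. A strategy with infinite horizon is one with $X_t\uparrow\overline X$ as $t\to\infty$. For such a strategy $Z_t$ converges, hence so does $E_t$, and the limit $E_\infty$ is zero because $h(E)$ is integrable. Thus (2.3) remains valid. The horizon $T$ is finite unless we say otherwise.

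The next lemma is proved in Appendix B.

**Lemma 3.2.** *Every sequence of strategies with horizon $T<\infty$ has a subsequence $X^n$ that converges to a strategy $X$ in the following sense: $E^n_t\to E_t$ at $t=T$ and at every continuity point $t\in(0,T)$ of $X$, $S(X^n)\to S(X)$, and $I(X)\le\liminf I(X^n)$. In particular, an optimal strategy exists. One also exists if $T=\infty$ and $R$ is strictly increasing.*

We now take $Z$ as the clock. A *profile* is a right-continuous function $u:[0,\zeta)\to[0,\infty)$, where $0<\zeta\le\overline X$, with these properties:

- $u$ is positive on $(0,\zeta)$;
- $z+u(z)$ is nondecreasing and at most $\overline X$;
- $\int_0^zd\xi/h(u(\xi))<\infty$ whenever $z\le\zeta$ and $z<\overline X$.

For $e>0$ and $z+e\le\overline X$, set
$$L(z,e)\triangleq\psi(e)+\frac{R(\overline X-z-e)}{h(e)}. \tag{3.2}$$

**Lemma 3.3.** *The relation $u(Z_t)=E_t$ is a one-to-one correspondence between profiles and strategies with a horizon in $(0,\infty]$ that satisfy $X_t>0$ for all $t>0$. The horizon and the costs of the strategy with profile $u$ are*
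$$\tau(u)=\int_0^\zeta\frac{dz}{h(u(z))},\qquad I(u)=\Phi(\overline X-\zeta)+\int_0^\zeta\psi(u(z))\,dz,\qquad J(u)=\Phi(\overline X-\zeta)+\int_0^\zeta L(z,u(z))\,dz. \tag{3.3}$$
*A profile is bounded away from zero on compact subsets of $(0,\zeta)$.*

*Proof.* Take such a strategy, with horizon $\tau$. Since $h(e)\le ke$, the function $\exp(kt)E_t$ is nondecreasing. For $t>0$, $E$ cannot vanish identically on $[0,t]$, because $X_t>0$. Hence $E$ is bounded away from zero on compact subsets of $(0,\tau)$, and $Z$ is an increasing homeomorphism of $[0,\tau)$ onto $[0,\zeta)$, where $\zeta=Z_\tau$. We have $Z_t+u(Z_t)=X_t$ and $E_\tau=\overline X-\zeta$. The substitution $dz=h(E_t)\,dt$, together with (2.3) and (3.1), gives (3.3) and shows that $u$ is a profile.

Conversely, given a profile $u$, let $t\mapsto Z_t$ be the inverse of $z\mapsto\int_0^zd\xi/h(u(\xi))$. Set $E_t=u(Z_t)$ and $X_t=Z_t+E_t$ for $t<\tau(u)$. If $\tau(u)<\infty$, set $X_{\tau(u)}=\overline X$. Otherwise $\zeta=\overline X$, and $X_t\uparrow\overline X$. The same substitution verifies (2.1). ∎

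*Remark* 3.4. Let $R$ be strictly increasing, and suppose that $X_s=0$ for some $s>0$. The shifted strategy $X_{(t+s)\wedge T}$ has the same impact cost (2.2), and its value of $S$ is smaller by $sR(\overline X)$. Hence every optimal strategy has a profile, whether $T$ is finite or not.

For strictly increasing $R$, the function $L$ satisfies the *exchange inequality*
$$L(z',e)-L(z,e)<L(z',c)-L(z,c)\qquad\text{if }(z'-z)(e-c)<0, \tag{3.4}$$
provided that $e,c>0$ and $\max(z,z')+\max(e,c)\le\overline X$. By symmetry it suffices to check this for $z<z'$ and $e<c$. It then reads
$$\frac{R(\overline X-z-c)-R(\overline X-z'-c)}{h(c)}<\frac{R(\overline X-z-e)-R(\overline X-z'-e)}{h(e)}.$$
The left numerator is positive, it is at most the right numerator by convexity, and $h(c)>h(e)$. This proves (3.4). The inequality says that high levels of $E$ are best used early. It involves no property of $\psi$.

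We call $y\in(0,\zeta)$ a *rise* of the profile $u$ if there are $c>0$ and $\delta_0>0$ such that $[y-\delta_0,y+\delta_0]\subset(0,\zeta)$ and
$$u<c\ \text{ on }[y-\delta_0,y),\qquad u>c\ \text{ on }(y,y+\delta_0]. \tag{3.5}$$
In this case $u(y-)\le c\le u(y)$ and $y+\delta_0+c<\overline X$.

**Lemma 3.5.** *Every jump point of a profile $u$ in $(0,\zeta)$ is a rise. If $u$ has finitely many rises, then it is nonincreasing on every interval on which it is continuous, and $u(0)>0$.*

*Proof.* Since $z+u(z)$ is nondecreasing, $u$ has bounded variation and its jumps are upward. At a jump, (3.5) holds with any $c$ strictly between the one-sided limits.

Suppose that $u$ is continuous on $[z,z']$ and $u(z)<u(z')$. By Banach's theorem [4], a continuous function of bounded variation on a compact interval takes almost every value only finitely often. Let $c\in(u(z),u(z'))$ be such a value. The sign of $u-c$ is constant between consecutive zeros, negative at $z$, and positive at $z'$. One of the zeros is therefore a rise. Different values of $c$ give different points, so there are infinitely many rises.

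Finally, if there are finitely many rises, then $u$ is nonincreasing near $0$ and positive on $(0,\zeta)$. Hence $u(0)>0$. ∎

## 4. Solution of the optimization problem.

We say that a strategy is of *Type B* if there is a $t_0\in[0,T]$ such that $E$ is continuous and nonincreasing on each of $[0,t_0)$ and $[t_0,T)$. Such a strategy makes lump purchases only at times $0$, $t_0$, and $T$. It is of *Type A* if $E$ is continuous and nonincreasing on all of $[0,T)$. These names extend those of [13], where $R\equiv0$ and $E$ is constant on each interval. As in [13], we write $g(v)\triangleq v\,\psi(h^{-1}(v))$.

### 4.1. Convexity and Type A strategies.

**Theorem 4.1.** *Let $R$ be a strictly increasing penalty. Suppose that, for every $w\in(0,\overline X]$, the function*
$$\ell_w(v)\triangleq g(v)+R\big(w-h^{-1}(v)\big) \tag{4.1}$$
*is convex on $(0,h(w)]$. Then every optimal strategy is of Type A. The hypothesis holds if $g$ and $h$ are convex. If $g$ is convex, $h$ is linear, and $R$ is strictly convex, then the optimal strategy is unique.*

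*Proof.* By Lemma 3.5, it suffices to show that an optimal profile $u$ has no rise. Suppose that $y$ is a rise, with $c$ and $\delta_0$ as in (3.5). The function $1/h(u)-1/h(c)$ is positive to the left of $y$ and negative to its right. We can therefore choose $\delta_1,\delta_2\in(0,\delta_0)$ so that $N=[y-\delta_1,y+\delta_2)$ satisfies
$$\int_N\frac{ds}{h(u(s))}=\frac{|N|}{h(c)}.$$
Replace $u$ by $c$ on $N$. The jumps created at the ends of $N$ are upward, so the result $\tilde u$ is a profile, and $\tau(\tilde u)=T$. Applying (3.4) with $z=s$, $z'=y$, and $e=u(s)$, we get
$$J(u)-J(\tilde u)=\int_N\big[L(s,u(s))-L(s,c)\big]ds>\int_N\big[L(y,u(s))-L(y,c)\big]ds.$$
Now $L(y,e)=\ell_{\overline X-y}(h(e))/h(e)$. Under the measure $ds/h(u(s))$ on $N$, the average of $h(u)$ is $h(c)$. By Jensen's inequality the last integral is nonnegative, which contradicts optimality.

If $h$ is convex, then $w-h^{-1}$ is convex, and so is its composition with $R$. If $h$ is linear, then $E$ depends linearly on $X$, so convexity of $g$ makes (2.3) convex in $X$. Strict convexity of $R$ makes $S$ strictly convex, and uniqueness follows. ∎

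### 4.2. Type B strategies.

**Theorem 4.2.** *Let the book and the resilience function be as in section* 2*, and let $R$ be a penalty.*

(i) *There is an optimal strategy of Type B.*

(ii) *If $R$ is strictly increasing, then every optimal strategy is of Type B and has a lump at time zero. If it also has a lump at a time $t_0\in(0,T)$, then*
$$\sup_{0\le t<t_0}E_t<\inf_{t_0\le t<T}E_t .$$

The proof rests on the following lemma, which supplies the competing strategies.

**Lemma 4.3.** *Let $R$ be strictly increasing, and let $y_1,\dots,y_n$ be distinct rises of a profile $u$ with $J(u)<\infty$. For $d$ in a neighborhood of $0\in\mathbb R^n$, define*
$$u^d(z)\triangleq u\Big(\frac{z+y_j+d_j}{2}\Big),\qquad y_j-|d_j|\le z<y_j+|d_j|,\quad j=1,\dots,n, \tag{4.2}$$
*and $u^d=u$ elsewhere. Then $u^d$ is a profile, and the following hold.*

(a) *For $f=1/h$ and for $f=\psi$, the map $d\mapsto\int_0^\zeta[f(u^d)-f(u)]\,dz$ is continuous and odd.*

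(b) *$J(u^d)+J(u^{-d})<2J(u)$ for $d\ne0$.*

*Proof.* For small $d$, the closures of the windows in (4.2) are disjoint and lie inside the intervals in (3.5). All the changes are sums over windows, so we may take $n=1$. Write $y$ for the rise and $c$ for its level. For $\delta>0$, let $N=[y-\delta,y+\delta)$, and let $u^\pm$ correspond to $d=\pm\delta$. Thus $u^+$ stretches the right half of $u|_N$ over $N$, and $u^-$ stretches the left half.

With $s=(z+y\pm\delta)/2$, we have
$$z+u^\pm(z)=\big(s+u(s)\big)+(s-y\mp\delta),$$
which is increasing on $N$. At the left end of $N$, the values of $u^-$ and $u^+$ are $u(y-\delta)$ and $u(y)$. Both are at least $u(y-\delta)$. At the right end, their left limits are $u(y-)$ and $u((y+\delta)-)$. Both are at most $u(y+\delta)$. Hence $z+u^\pm(z)$ is nondecreasing on $[0,\zeta)$. Since $u^\pm$ agrees with $u$ near $0$ and $\zeta$ and is bounded away from zero on $N$, it is a profile.

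The same substitution gives
$$\int_0^\zeta\big[f(u^\pm)-f(u)\big]dz=\pm\int_0^\delta\big[f(u(y+s))-f(u(y-s))\big]ds .$$
The last integrand is bounded, so (a) holds.

Define $\phi(s)=2s-y+\delta$ on $(y-\delta,y)$ and $\phi(s)=2s-y-\delta$ on $(y,y+\delta)$. This map moves the points where $u<c$ to the right and the points where $u>c$ to the left. By (3.3) and (3.4),
$$J(u^+)+J(u^-)-2J(u)=2\int_N\big[L(\phi(s),u(s))-L(s,u(s))\big]ds<2\int_N\big[L(\phi(s),c)-L(s,c)\big]ds .$$
The last integral is zero, because $\phi$ maps each half of $N$ onto the interior of $N$ with slope $2$ and so preserves Lebesgue measure. This proves (b). ∎

*Proof of Theorem* 4.2. We prove (ii) in Steps 1 and 2 and deduce (i) in Step 3.

*Step* 1. Let $u$ be the profile of an optimal strategy, and suppose that it has two rises. By Lemma 4.3(a), the map $d\mapsto\tau(u^d)-T$ is continuous and odd on a small circle about the origin of $\mathbb R^2$. It therefore vanishes at a pair of points $\pm d$. Both $u^d$ and $u^{-d}$ then describe strategies with horizon $T$. By Lemma 4.3(b), one of them costs less than $u$, which is impossible.

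Hence $u$ has at most one rise. By Lemma 3.5, the strategy is of Type B and $X_0=u(0)>0$.

*Step* 2. Suppose that $u$ jumps at $z_0\in(0,\zeta)$. Put
$$a_1=u(0),\qquad b_1=u(z_0-),\qquad a_2=u(z_0),\qquad b_2=u(\zeta-).$$
Then $b_1<a_2$, and we must show that $a_1<b_2$. If this fails, the intervals $[b_1,a_1]$ and $[b_2,a_2]$ meet. Let $c$ be the midpoint of their intersection. Because $b_1<a_2$, we have $c>b_1$ or $c=a_1$, and likewise $c<a_2$ or $c=b_2$. Consequently there are $z_1\in[0,z_0)$ and $z_2\in(z_0,\zeta]$ with $u(z_1)=c=u(z_2-)$. We have $u\le c$ on $[z_1,z_0)$ and $u\ge c$ on $[z_0,z_2)$. The inequality is strict on an interval adjacent to $z_0$.

Let $\phi$ be the measure-preserving bijection of $[z_1,z_2)$ that interchanges these two intervals by translation. Set $\tilde u=u\circ\phi^{-1}$ on $[z_1,z_2)$ and $\tilde u=u$ elsewhere. The two pieces join continuously at the level $c$. Moreover,
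$$\tilde u(z_1)=a_2\ge u(z_1),\qquad \tilde u(z_2-)=b_1\le u(z_2-).$$
Thus $\tilde u$ is a profile, and $\tau(\tilde u)=T$. Since $z_2+c\le\overline X$, inequality (3.4) applies and gives
$$J(\tilde u)-J(u)=\int_{z_1}^{z_2}\big[L(\phi(s),u(s))-L(s,u(s))\big]ds<\int_{z_1}^{z_2}\big[L(\phi(s),c)-L(s,c)\big]ds=0.$$
This contradiction completes the proof of (ii).

*Step* 3. For a general penalty $R$, let $X^n$ be optimal for the penalty $R(q)+q/n$. It is of Type B, with some intermediate time $t_0^n$, and $J(X^n)\le V+\overline XT/n$. Pass to a subsequence along which $t_0^n\to t_0$ and $X^n$ converges to $X$ as in Lemma 3.2. Then $X$ is optimal. If $s<t$ are continuity points that both lie in $(0,t_0)$ or both lie in $(t_0,T)$, then $E_s\ge E_t$. By right continuity, $E$ is nonincreasing on $[0,t_0)$ and on $[t_0,T)$. It has no downward jumps, so it is continuous on these intervals. ∎

### 4.3. Construction of the optimal strategies.

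In this subsection $R$ is strictly increasing. For $\lambda\ge0$, $r\in(0,\overline X)$, and $e\in(0,\overline X]$, define
$$H(e)\triangleq\int_e^{\overline X}\frac{d\xi}{h(\xi)},\qquad K_\lambda(r,e)\triangleq\psi(e)+\frac{R(r)+\lambda}{h(e)}+R'(r)H(e). \tag{4.3}$$
The parameter $\lambda$ will be the price of time.

A *phase* is the restriction of a strategy to an interval $[s,s')$ on which $X$ is continuous and $E$ is positive and nonincreasing. Its *data* are $(p,a)=(Q_s,E_s)$ and $(q,b)=(Q_{s'-},E_{s'-})$. Its *curve* is the nondecreasing function $\eta:(q,p)\to[b,a]$ that gives the value of $E$ when $Q$ first equals $r$. Where $\eta$ is flat, the investor buys at the rate $h(\eta)$. Where $\eta$ jumps, the investor pauses. The next lemma is proved in Appendix C.

**Lemma 4.4.** *Let $0\le q\le p$, $0<b\le a$, and $p+a\le\overline X$. Every nondecreasing $\eta:(q,p)\to[b,a]$ agrees almost everywhere with the curve of exactly one phase with these data, up to a shift of time. The length of this phase is*
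$$\int_q^p\frac{dr}{h(\eta(r))}+H(b)-H(a), \tag{4.4}$$
*and, with the integrals on the left taken over the phase,*
$$\int\psi(E_t)\,dX_t+\int\big(R(Q_t)+\lambda\big)dt=\int_q^pK_\lambda(r,\eta(r))\,dr+(R(q)+\lambda)H(b)-(R(p)+\lambda)H(a). \tag{4.5}$$
*The same holds for phases of infinite length, with $q=b=\lambda=0$, $a>0$, and $\eta>0$, if the term containing $H(b)$ is omitted from* (4.5).

The function $K_\lambda(r,\cdot)$ is lower semicontinuous, so it attains its minimum on $[b,a]$. For $r<r'$ and $e<e'$, the difference $[K_\lambda(r',e')-K_\lambda(r',e)]-[K_\lambda(r,e')-K_\lambda(r,e)]$ equals
$$\big(R(r')-R(r)\big)\Big(\frac1{h(e')}-\frac1{h(e)}\Big)+\big(R'(r')-R'(r)\big)\big(H(e')-H(e)\big)<0 .$$
Hence every minimizer at $r$ is at most every minimizer at $r'$. It follows that the minimizer is unique for all but countably many $r$. It also follows that the smallest minimizer is nondecreasing in $r$, and so defines a phase.

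A *skeleton* is a vector $\sigma=(a_1,b_1,q_1,a_2,b_2,q_2)$ such that, with $p_1\triangleq\overline X-a_1$ and $p_2\triangleq q_1-(a_2-b_1)$,
$$0<b_i\le a_i,\qquad 0\le q_i\le p_i\quad(i=1,2),\qquad b_1\le a_2 .$$
A strategy *has skeleton* $\sigma$ if it consists, in order, of a lump $a_1$, a phase from $(p_1,a_1)$ to $(q_1,b_1)$, a lump $a_2-b_1$, a phase from $(p_2,a_2)$ to $(q_2,b_2)$, and a lump $q_2$. We allow lumps of size zero and phases of length zero. The horizon is the total length of the two phases.

Let $X^{\sigma,\lambda}$ be the strategy with skeleton $\sigma$ whose curves are
$$\eta_i^\lambda(r)\triangleq\text{the smallest minimizer of }K_\lambda(r,\cdot)\text{ on }[b_i,a_i].$$
Denote its horizon by $\tau(\sigma,\lambda)$. Finally, set $\Lambda\triangleq1+\psi(\overline X)h(\overline X)$ and
$$\begin{aligned}G(\sigma,\lambda)\triangleq{}&\Phi(a_1)+\Phi(a_2)-\Phi(b_1)+\Phi(b_2+q_2)-\Phi(b_2)-\lambda T\\&+\sum_{i=1}^2\Big\{\int_{q_i}^{p_i}\min_{b_i\le e\le a_i}K_\lambda(r,e)\,dr+(R(q_i)+\lambda)H(b_i)-(R(p_i)+\lambda)H(a_i)\Big\}.\end{aligned} \tag{4.6}$$
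This function is concave and continuous in $\lambda$.

**Theorem 4.5.** *If $R$ is a strictly increasing penalty, then*
$$V=\min_\sigma\ \max_{0\le\lambda\le\Lambda}G(\sigma,\lambda). \tag{4.7}$$
*If $\sigma$ attains the minimum and $\lambda$ maximizes $G(\sigma,\cdot)$ on $[0,\Lambda]$, then $\tau(\sigma,\lambda)\le T$, and $X^{\sigma,\lambda}$, continued by the constant $\overline X$ up to time $T$, is optimal. Every optimal strategy arises in this way.*

*Proof.* *Step* 1. We establish two inequalities. By (2.2) and Lemma 4.4, a strategy $X$ with skeleton $\sigma$ and horizon $\tau$ satisfies
$$J(X)+\lambda(\tau-T)\ge G(\sigma,\lambda),\quad\text{with equality if and only if }X=X^{\sigma,\lambda}. \tag{4.8}$$
Moreover, any strategy with finite horizon $\tau$ satisfies
$$J(X)+\Lambda(\tau-T)^+\ge V,\quad\text{with strict inequality if }\tau>T. \tag{4.9}$$
Indeed, if $\tau\le T$, continuing $X$ by a constant does not change its cost. If $\tau>T$, follow $X$ on $[0,T)$ and buy the remainder at $T$. By (2.3), this raises the cost by at most
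$$\Phi(\overline X-Z_T)-\Phi(\overline X-Z_\tau)\le\psi(\overline X)h(\overline X)(\tau-T).$$

*Step* 2. Fix $\sigma$, and let $\lambda_n\to\lambda$. Then $K_{\lambda_n}(r,\cdot)\to K_\lambda(r,\cdot)$ uniformly on $[b_i,a_i]$. By lower semicontinuity, every cluster point of $\eta_i^{\lambda_n}(r)$ minimizes $K_\lambda(r,\cdot)$ there. Hence $\eta_i^{\lambda_n}\to\eta_i^\lambda$ almost everywhere, and (4.4) shows that $\tau(\sigma,\cdot)$ is continuous.

We now choose $\lambda_\sigma\in[0,\Lambda]$. If $\tau(\sigma,0)\le T$, take $\lambda_\sigma=0$. Otherwise, if $\tau(\sigma,\Lambda)\ge T$, take $\lambda_\sigma=\Lambda$. In the remaining case, take a solution of $\tau(\sigma,\lambda_\sigma)=T$. In all three cases, $\tau'=\tau(\sigma,\lambda_\sigma)$ satisfies $\lambda_\sigma(\tau'-T)=\Lambda(\tau'-T)^+$. By (4.8) and (4.9),
$$G(\sigma,\lambda_\sigma)=J(X^{\sigma,\lambda_\sigma})+\Lambda(\tau'-T)^+\ge V. \tag{4.10}$$

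*Step* 3. Let $X$ be optimal. By Theorem 4.2(ii) and the bound $E_t\ge E_0\exp(-kt)$, it has a skeleton $\sigma$. By (4.8), $G(\sigma,\lambda)\le V$ for all $\lambda$. Together with (4.10), this proves (4.7) and shows that $\sigma$ attains the minimum. At a maximizing $\lambda$, equality holds in (4.8), so $X=X^{\sigma,\lambda}$.

Conversely, let $\sigma$ and $\lambda$ be as in the statement, and put $X'=X^{\sigma,\lambda_\sigma}$. Equality must hold in (4.10). By (4.9), $\tau'\le T$ and $J(X')=V$. Therefore
$$V=G(\sigma,\lambda)\le J(X')+\lambda(\tau'-T)\le V,$$
and (4.8) gives $X'=X^{\sigma,\lambda}$. ∎

### 4.4. The infinite horizon and the efficient frontier.

In Step 1 of the proof of Theorem 4.2, two rises were needed in order to preserve one quantity, the horizon. We now consider a problem with no quantity to preserve and a problem with two.

The first is the minimization of $J$ with $T=\infty$. This is the deterministic problem to which utility maximization is reduced in [10], here with an initially full book of arbitrary shape.

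**Theorem 4.6.** *Let $T=\infty$, and let $R$ be a strictly increasing penalty. Then*
$$V=\min_{0<a\le\overline X}\Big\{\Phi(a)-R(\overline X-a)H(a)+\int_0^{\overline X-a}\min_{0<e\le a}K_0(r,e)\,dr\Big\}. \tag{4.11}$$
*The optimal strategies are exactly those that buy a minimizing quantity $a$ at time zero and then follow one infinite phase whose curve minimizes $K_0(r,\cdot)$ on $(0,a]$ for almost every $r$.*

*Proof.* For $r>0$ we have $K_0(r,e)\to\infty$ as $e\downarrow0$, so the inner minimum is attained. As before, the minimizer is nondecreasing in $r$ and almost everywhere unique. By Lemma 4.4, the expression in braces is the least cost of a strategy consisting of a lump $a$ and one infinite phase, and only the stated curve attains it.

An optimal strategy exists by Lemma 3.2. Its profile $u$ has no rise, since otherwise Lemma 4.3 with $n=1$ would give a cheaper profile with the same $\zeta=\overline X$, and hence with infinite horizon. By Lemma 3.5, every optimal strategy consists of a lump and one infinite phase. ∎

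Return to $T<\infty$. Call a nonrandom strategy *efficient* if no other nonrandom strategy has values of $I$ and $S$ that are both no larger, with one of them smaller. Suppose that $A$ is a Brownian motion without drift and with volatility $\nu>0$, and take $R(q)=q^2$. Then $C(X)$ has mean $A_0\overline X+I(X)$ and variance $\nu^2S(X)$, so this is mean–variance efficiency in the sense of [3]. Since $I$ need not be convex, an efficient strategy need not minimize any weighted sum of $I$ and $S$.

**Theorem 4.7.** *If $R$ is a strictly increasing penalty, then every efficient strategy has a lump at time zero and at most two lumps in $(0,T)$. On the intervals into which these divide $[0,T)$, the missing volume is nonincreasing. In particular, there are at most four lumps.*

*Proof.* The shift in Remark 3.4 shows that an efficient strategy has a profile $u$. Suppose that $u$ has three rises. By Lemma 4.3(a), the map
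$$d\mapsto\big(\tau(u^d)-T,\ I(u^d)-I(u)\big)$$
is continuous and odd on a small sphere about the origin of $\mathbb R^3$. By the Borsuk–Ulam theorem [7], a continuous odd map from a two-dimensional sphere to $\mathbb R^2$ has a zero. At such a zero $d$, both $u^d$ and $u^{-d}$ have horizon $T$ and impact cost $I(u)$. By Lemma 4.3(b), one of them has a smaller value of $S$, which contradicts efficiency. Hence $u$ has at most two rises, and Lemma 3.5 applies. ∎

### 4.5. Examples.

*Example* 2.1 (power-law book, continued). Let $h(e)=\rho e$ and $R(q)=\gamma q^2$, with $\rho,\gamma>0$. Then $g(v)=\rho^{-\alpha}v^{1+\alpha}$ is convex. By Theorem 4.1, the optimal strategy is unique and of Type A. The function $\rho e\,\partial_eK_\lambda(r,e)$ is strictly increasing in $e$. The optimal curve is therefore the projection onto $[b_1,a_1]$ of the positive root $e$ of
$$\rho\alpha e^{\alpha+1}-2\gamma re=\gamma r^2+\lambda .$$

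*Example* 2.2 (discrete book, continued). Let $h(e)=\rho e$, and let $R$ be strictly increasing. Then $K_\lambda(r,\cdot)$ is strictly decreasing on each interval $(j,j+1]$, so the curve $\eta_i^\lambda$ takes only integer values and the value $a_i$. Each phase consists of finitely many periods of buying at a constant rate and finitely many pauses. For $j\ge1$, level $j+1$ is preferred to level $j$ exactly when
$$\frac{R(r)+\lambda}{j(j+1)}+R'(r)\log\Big(1+\frac1j\Big)>\rho .$$

*Example* 4.8 (three lumps are needed). Take $h(e)=e$ and $T=1$. For $0\le\varepsilon\le\frac12$, offer one share at each of the prices $0,\,3+\varepsilon,\,4,\,5,\,7,\,8,\,9,\dots$. We attach the subscript $\varepsilon$ to the quantities of this book. From (2.3) and the identity $E_1+\int_0^1E_t\,dt=\overline X$, we obtain
$$I_\varepsilon(X)=c_\varepsilon+\big[\Phi_\varepsilon(E_1)-\Phi_\varepsilon(4)-6(E_1-4)\big]+\int_0^1m_\varepsilon(E_t)\,dt, \tag{4.12}$$
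where $c_\varepsilon=6\overline X-18+\varepsilon$ and $m_\varepsilon(e)=e\psi_\varepsilon(e)-6(e-1)$. The bracket is at least $|E_1-4|$. Also $m_\varepsilon\ge m_0\ge0$, and $m_0$ vanishes exactly at $1$, $2$, and $3$. For $\overline X\in\{\frac{11}2,6\}$, the minimizers of $I_0$ are therefore the strategies with $E_1=4$ for which $E$ takes values in $\{1,2,3\}$ on $[0,1)$. For these strategies $E$ is a nondecreasing step function.

Now take $\varepsilon=0$, $\overline X=\frac{11}2$, and $R(q)=\gamma q^2$. We claim that, for all small $\gamma>0$, every optimal strategy has exactly three lumps. Let $\gamma_n\downarrow0$, and let $X^n$ be optimal for $\gamma_n$. By Lemma 3.2, a subsequence converges to a minimizer $X$ of $I_0$. Since $\int_0^1E_t\,dt=\frac32$ is not an integer, there are continuity points $s<s'$ in $(0,1)$ with $E_s<E_{s'}\le3$. For large $n$, the intermediate lump of $X^n$ is therefore present and lies in $(s,s']$. Then $E^n_{1-}\le E^n_{s'}$, while $E^n_{s'}\to E_{s'}\le3$ and $E_1^n\to4$. The final lump is thus present as well, which proves the claim.

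*Example* 4.9 (four lumps on the efficient frontier). Keep the books of Example 4.8, and take $\overline X=6$ and $R(q)=q^2$. The minimizers of $I_0$ are the strategies $X^s$, $0\le s\le1$, for which $E$ equals $1$ on $[0,\frac s2)$, $2$ on $[\frac s2,1-\frac s2)$, and $3$ on $[1-\frac s2,1)$. For these strategies,
$$W_t\triangleq Q_t+E_t=6-2t+\min(t,\tfrac s2,1-t).$$
Since $Q=W+\dot W$ almost everywhere,
$$S(X^s)=\int_0^1(W_t^2+E_t^2)\,dt+W_1^2-W_0^2=\int_0^1W_t^2\,dt+s-16 .$$
This is strictly increasing in $s$.

For $\varepsilon>0$, minimize $S$ subject to $I_\varepsilon\le I_\varepsilon(X^{1/2})=c_\varepsilon+\varepsilon$. Among the minimizers, choose a strategy $Y^\varepsilon$ with the least $I_\varepsilon$. It exists by Lemma 3.2, and it is efficient. We have $m_\varepsilon\ge2\varepsilon$ on $(\frac32,\frac52)$. By (4.12), the missing volume of $Y^\varepsilon$ spends at most time $\frac12$ in that interval. Moreover, $I_0(Y^\varepsilon)\le I_\varepsilon(Y^\varepsilon)\le c_0+2\varepsilon$.

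Every subsequential limit of $Y^\varepsilon$ as $\varepsilon\downarrow0$ is therefore some $X^s$. Fatou's lemma gives $1-s\le\frac12$, and $S(X^s)\le S(X^{1/2})$ gives $s\le\frac12$. Hence $s=\frac12$, and the missing volumes of $Y^\varepsilon$ at times $\frac18,\frac12,\frac78,1$ tend to $1,2,3,4$.

By Theorem 4.7, for small $\varepsilon$ the strategy $Y^\varepsilon$ has one lump in $(\frac18,\frac12]$, one in $(\frac12,\frac78]$, and no others in $(0,1)$. It also has lumps at times $0$ and $1$. By Theorem 4.2, this efficient strategy minimizes $I_\varepsilon+\gamma S$ for no $\gamma>0$.

*Example* 4.10 (a falling price). The condition on the drift in (U) cannot be omitted. Let $A_t=A_0-2t$, so that (2.4) gives $R(q)=-2q$. Take the book of Example 2.2, $h(e)=e$, a positive integer $T=N$, and $\overline X=2N+2+N(N+1)/2$. Using $\int_0^NZ_t\,dt=\int_0^N(N-t)E_t\,dt$ and $E_N+\int_0^NE_t\,dt=\overline X$, we find that, up to a constant,
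$$J(X)=\big[\Phi(E_N)-(2N+2)E_N\big]+\int_0^N\big[g(E_t)-2tE_t\big]dt .$$
The first bracket is minimized at $E_N=2N+2$. For $t>0$, the function $g(e)-2te$ attains its minimum only at positive integers $j$, where it equals $j(j-1)-2tj$. For noninteger $t$, its unique minimizer is therefore $\lfloor t\rfloor+1$. The strategy with $E_t=\lfloor t\rfloor+1$ on $[0,N)$ has $E_N=2N+2$, so it is the unique optimal strategy. It makes $N+1$ lump purchases.

## Appendix A. $\mathbb E\mathcal M=1$.

Let $t_j=jT/n$, and let $Q^n$ equal $Q_{t_j}$ on $(t_j,t_{j+1}]$. Define $\mathcal M^n$ like $\mathcal M$, with $Q^n_t$ in place of $Q_{t-}$. Conditioning successively at the times $t_j$ gives $\mathbb E\mathcal M^n=1$ and
$$\mathbb E(\mathcal M^n)^2\le\exp\Big(T\max_{0\le\theta\le\gamma\overline X}|\kappa(2\theta)-2\kappa(\theta)|\Big).$$
We have $Q^n_t\to Q_{t-}$ boundedly for each $t\in(0,T]$. The dominated convergence theorem for stochastic integrals [14, Chapter IV] shows that $\mathcal M^n\to\mathcal M$ in probability. The bound on second moments gives uniform integrability, so $\mathbb E\mathcal M=1$. ∎

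## Appendix B. Compactness.

*Proof of Lemma* 3.2. By Helly's theorem, a subsequence $X^n$ converges pointwise. Let $X$ be the right-continuous version of the limit on $[0,T)$, and set $X_T=\overline X$. Then $X^n_t\to X_t$ at every continuity point $t\in(0,T)$ of $X$. By (2.1),
$$|Z^n_t-Z_t|\le k\int_0^t\big(|X^n_s-X_s|+|Z^n_s-Z_s|\big)ds,$$
so Gronwall's inequality shows that $Z^n\to Z$ uniformly. This gives the stated convergence of $E^n$. Bounded convergence gives $S(X^n)\to S(X)$. The function $\psi h$ is nonnegative and lower semicontinuous, so (2.3) and Fatou's lemma give the inequality for $I$. Applying this to a minimizing sequence yields an optimal strategy.

If $T=\infty$, then $V\le\Phi(\overline X)$, which is the cost of buying everything at once. Apply the preceding argument to a minimizing sequence on each bounded interval. Fatou's lemma shows that the limit satisfies
$$\int_0^\infty\big[\psi(E_t)h(E_t)+R(Q_t)\big]dt\le V.$$
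Since $R$ is strictly increasing, $Q_t\to0$. The limit is thus a strategy, and it is optimal. ∎

## Appendix C. Phases and their curves.

*Proof of Lemma* 4.4. Consider a phase that starts at time $0$. For $r\in(q,p)$, let $\theta(r)$ be the first time at which $Q=r$. Because $Q$ is continuous and monotone, $dX$ is the image of Lebesgue measure on $(q,p)$ under $\theta$. In particular,
$$\int\psi(E_t)\,dX_t=\int_q^p\psi(\eta(r))\,dr.$$
Since $0\le dX=dE+h(E)\,dt\le h(a)\,dt$, both $X$ and $E$ are Lipschitz on the phase. The chain rule gives $dt=dX/h(E)+dH(E)$. Integrating over the whole phase yields (4.4), and integrating up to $\theta(r)$ yields
$$\theta(r)=\int_r^p\frac{d\xi}{h(\eta(\xi))}+H(\eta(r))-H(a). \tag{C.1}$$
We have $Q_t=q+|\{r:\theta(r)>t\}|$, where $|\cdot|$ is Lebesgue measure. Hence the data and the almost-everywhere values of $\eta$ determine the phase.

Next, $R(Q_t)=R(q)+\int_q^pR'(r)\mathbb I_{\{\theta(r)>t\}}\,dr$. By Tonelli's theorem and (C.1),
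$$\begin{aligned}\int\big(R(Q_t)-R(q)\big)dt&=\int_q^pR'(r)\theta(r)\,dr\\&=\int_q^p\Big[\frac{R(r)-R(q)}{h(\eta(r))}+R'(r)H(\eta(r))\Big]dr-\big(R(p)-R(q)\big)H(a).\end{aligned}$$
Adding the impact cost and $R(q)+\lambda$ times the length (4.4) gives (4.5). For an infinite phase we have $q=\lambda=0$, and the multiple of the length is not needed.

It remains to construct a phase from a given $\eta$. For $w\in[q+b,p+a]$, set
$$\chi(w)\triangleq q+\big|\{r\in(q,p):r+\eta(r)\le w\}\big| .$$
The function $r+\eta(r)$ increases at least at unit rate. Hence $\chi$ is nondecreasing and $1$-Lipschitz, with $\chi(q+b)=q$ and $\chi(p+a)=p$. Consequently $w-\chi(w)$ is nondecreasing and runs from $b$ to $a$. Solve
$$\dot W=-h\big(W-\chi(W)\big),\qquad W_0=p+a,$$
until $W$ reaches $q+b$, and put $Q=\chi(W)$ and $E=W-Q$. Both are continuous and nonincreasing, and $dE=-dQ-h(E)\,dt$. They therefore form a phase with the required data. If $\eta$ is continuous at $r$, then $\chi(w)=r$ only for $w=r+\eta(r)$. Hence the curve of this phase equals $\eta$ outside a countable set.

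Finally, suppose that $q=b=0$ and $\eta>0$. If $\chi(w)>0$, then $w-\chi(w)\ge\eta(\chi(w)-)>0$. Thus $0<w-\chi(w)\le w$ for all $w>0$. It follows that $W$ decreases to zero without reaching it in finite time, and the construction gives an infinite phase. ∎
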